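# Aliasing and the Separation Capacity of Scattering Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether pooling can increase the separation capacity of a deep scattering network. We study the Weyl–Heisenberg network of Häberle and Bölcskei, which has $L$ band-pass filters of bandwidth $R$ and the squared modulus nonlinearity, and we insert subsampling by a factor $S$. Without pooling, its capacity on signals of length $M=(L+1)R$ is below $4M$ at every depth. With pooling, the answer is governed by aliasing. First, for $2S\le L$ we compute the capacity exactly and find that subsampling strictly lowers it. Second, for $2S\ge L+2$ and long signals with $R$ coprime to $S$, the capacity at depth $n$ is of order $M\sum_{h<n}\lceil L/2\rceil^h$. No nonlinearity that depends only on the modulus attains a larger order. Third, for prime $R$ and random $S$, boundedness of the capacity in depth has a sharp threshold at $\log_2L=\sqrt{2\log_2R}$.

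## 1 Introduction

Scattering networks, introduced by Mallat [7] and generalized by Wiatowski and Bölcskei [10], extract features by iterating convolutions, pointwise nonlinearities, and pooling operators. The features are typically passed to a linear classifier. Häberle and Bölcskei [2] measure the resulting classification capability by the separation capacity, a notion that goes back to Cover [1].

One deep network is solved exactly in [2, Section 4.1]. It combines a Weyl–Heisenberg frame with the squared modulus and has no pooling. Its feature maps vanish from the third layer on, and its capacity is $4M-4L$ at every depth $n\ge2$. Among the design rules in [2, Section 5] are that the nonlinearity should not be a polynomial, and that pooling lowers the capacity, in particular if the subsampling factor is not coprime to $M$. The rule on pooling rests on the analysis of a single layer. In a deep network, however, subsampling also moves frequencies between bands before the next layer filters them. This leads to the question studied here: *can pooling increase the separation capacity?*

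The companion paper [3] treats monomial nonlinearities on low-dimensional data, without pooling. Bandwidth doubling and the symmetry of feature maps, both used below, appear in [11], again without pooling. A bound on the depth at which wavelet scattering coefficients of band-limited periodic signals vanish is given in [6]. Aliasing in convolutional networks is usually studied for its effect on shift invariance [8, 12] or numerical stability [4]. We are not aware of earlier work on its effect on the separation capacity.

**Contributions.** We obtain three results for the network of [2] with subsampling.

1. Without aliasing, a conservation law holds: every distinct nonzero feature map costs exactly one real dimension. This gives the capacity at every depth, and recovers the formula of [2] for $S=1$.
2. With aliasing, the same polynomial network comes within a depth-independent factor of the upper bound for all radial nonlinearities, including Mallat's modulus, once the signals are long enough. Moreover, at every fixed sufficiently large length, the capacity is unbounded in depth. Thus neither of the two design rules extends to deep networks in general.
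3. For a typical subsampling factor, we determine how long the signals must be for unbounded capacity.

Section 2 fixes the setting and reduces the capacity to the rank of a family of polynomials. Section 3 contains the main results, and Section 4 discusses their consequences and limitations. Notation is collected in Appendix A, and the longer proofs are in Appendices B and C.

## 2 Separation Capacity and Scattering Networks

### 2.1 Basic definitions

The *separation capacity* $\mathcal{SC}(\Phi)$ of $\Phi\colon\mathbb R^d\to\mathbb R^{d'}$ is the largest $N$ such that, for almost every $N$-tuple of inputs, at least half of all dichotomies are realized by classifiers $f\mapsto\operatorname{sign}\langle\Phi(f),w\rangle$. Complex spaces are identified with real ones. We use the following result of [2, Section 2.2], whose analytic case is also in [5]. For Lebesgue measurable $\Phi$,

$$\mathcal{SC}(\Phi)\le2\dim_{\mathbb R}\operatorname{span}_{\mathbb R}\Phi(\mathbb R^d),\quad\text{with equality if $\Phi$ is real-analytic.}\tag{2.1}$$

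Throughout, $L\ge2$, $R=2m+1\ge3$, and

$$K=L+1,\qquad M=KR,\qquad \ell=\lceil L/2\rceil,\qquad N_n=\sum_{h=0}^{n-1}\ell^h.$$

We write signals on $\mathbb Z_M$ as $f=\sum_kf_ke_k$, where $e_k(x)=e^{2\pi ikx/M}$. The bands $B_\lambda=\lambda R+\{-m,\dots,m\}$, $\lambda\in\mathbb Z_K$, partition $\mathbb Z_M$. The filter $g_\lambda$ retains the frequencies in $B_\lambda$ and removes all others. Subsampling by $S\in\mathbb N$ is the operator $(P_Su)(x)=u(Sx)$, so $P_Se_k=e_{Sk}$. Set

$$U[\lambda]u=P_S|u*g_\lambda|^2,\qquad U[\lambda_1,\dots,\lambda_j]=U[\lambda_j]\cdots U[\lambda_1],\qquad\lambda,\lambda_i\in[L].$$

The network $\Phi_n$ of depth $n$ maps $f\in\mathbb C^M$ to the signals $(U[q]f)*g_0$, where $q$ ranges over all paths of length $0,\dots,n$. The case $S=1$ is the network of [2, Section 4.1].

The highest frequency of $|f*g_\lambda|^2$ is $R-1$, and subsampling sends it to $S(R-1)$. For $2S\le L$ this stays below the Nyquist frequency $M/2$. For $2S\ge L+2$ and $R>L+2$ it exceeds $M/2$, and the spectrum wraps around. We call these the *alias-free* and the *aliasing* case.

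### 2.2 Reduction to polynomials

For real $u$ we have $u*g_{-\nu}=\overline{u*g_\nu}$. Hence it suffices to consider the paths $(\lambda,\mu)$ with $\lambda\in[L]$ and $\mu\in[\ell]^h$, $h\ge0$. Such a path belongs to layer $h+1$. This already yields a general upper bound.

**Proposition 2.1.** *Replace $|z|^2$ by any real-valued Borel function of $|z|$, and $P_S$ by any Borel map that takes real signals to real signals. The resulting network of depth $n$ has capacity at most $4R+2LRN_n\le3MN_n$.*

*Proof.* The root contributes $2R$ real dimensions. Each of the $LN_n$ paths $(\lambda,\mu)$ outputs a real signal with spectrum in $B_0$ and contributes at most $R$. Apply (2.1). ∎

We need an elementary fact about autocorrelations.

**Lemma 2.2.** *Suppose that $p_0,\dots,p_{r-1},q_0,\dots,q_{r-1}$ and the members of a family $\mathcal W$ are algebraically independent over $\mathbb C$. Then so are the $2r-1$ elements $\sum_ip_{i+j}q_i$, $|j|<r$, together with the members of $\mathcal W$.*

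*Proof.* The map $\mathbb C^{2r}\to\mathbb C^{2r-1}$ defined by these sums is surjective, since every complex polynomial of degree at most $2r-2$ is a product of two of degree at most $r-1$. A nontrivial relation would therefore pull back to a nontrivial relation. ∎

Write $|f*g_\lambda|^2=\sum_{|y|<R}z_ye_y$, suppressing the dependence of $z_y$ on $\lambda$ and $f$. The coefficient of $e_k$ in $U[\lambda,\mu]f$ is a polynomial $F_{\mu,k}$ in the $z_y$, the same for every $\lambda$. It is given by

$$F_{\emptyset,k}=\sum_{Sy\equiv k}z_y,\qquad F_{\mu\nu,k}=\sum_{\substack{a\in B_\nu,\ b\in-B_\nu\\ S(a+b)\equiv k}}F_{\mu,a}F_{\mu,b}.\tag{2.2}$$

For $\mu\in[\ell]^h$, this polynomial is homogeneous of degree $2^h$ and has nonnegative coefficients. There is thus no cancellation, and the symmetric sets $D_\mu=\{k\in\mathbb Z_M:F_{\mu,k}\ne0\}$ satisfy

$$D_\emptyset=S\{-R+1,\dots,R-1\},\qquad D_{\mu\nu}=S\big((D_\mu\cap B_\nu)-(D_\mu\cap B_\nu)\big).\tag{2.3}$$

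Every monomial $\prod_uz_{y_u}$ of $F_{\mu,k}$ satisfies $S^{h+1}\sum_uy_u\equiv k$. So, within one layer, polynomials with different $k$ have no monomial in common.

**Lemma 2.3.** *Let $d_h=\dim_{\mathbb C}\operatorname{span}_{\mathbb C}\{F_{\mu,k}:\mu\in[\ell]^h,\ k\in B_0\}$. Then*

$$\mathcal{SC}(\Phi_n)=4R+2L\sum_{h=0}^{n-1}d_h.$$

*Proof.* By (2.1), $\mathcal{SC}(\Phi_n)/2$ is the dimension of the complex span of the real and imaginary parts of the outputs, viewed as functions of $f$. This span is generated by $f_k,\overline{f_k}$ and, for each $\lambda$, by the $F_{\mu,k}$, where $k\in B_0$. By Lemma 2.2, the $2R$ functions $f_k,\overline{f_k}$ and the $L(2R-1)$ functions $z_y$ are algebraically independent. Different $\lambda$ involve different variables, and different $h$ give different positive degrees. The dimensions therefore add. ∎

## 3 Separation Capacity under Subsampling

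### 3.1 Example: Signals of length 25

Take $R=5$ and $L=4$, as in the numerical experiment of [2]. Then $B_0=\{-2,\dots,2\}$, $B_1=\{3,\dots,7\}$, and $B_2=\{8,\dots,12\}$. Without pooling, the capacity is $84$ at every depth $n\ge2$.

Now let $S=7$. By (2.3), $D_\emptyset=\{0,\pm3,\pm4,\pm7,\pm11\}$. Hence $D_2=\{0\}$ and

$$D_1=7\{0,\pm1,\pm3,\pm4\}=\{0,\pm3,\pm4,\pm7\}.$$

The set $\{3,4,7\}\subset B_1$ reproduces itself, so the path $(1,1,\dots)$ never vanishes. We get $d_0=1$, $d_1=2$, and $d_h=1$ for $h\ge2$. Thus $\mathcal{SC}(\Phi_n)=8n+28$ for $n\ge2$. Subsampling lowers the capacity of shallow networks here, but makes the capacity unbounded in depth.

### 3.2 The alias-free case

We first show that this cannot happen below the Nyquist frequency.

**Theorem 3.1 (Conservation law).** *Let $2S\le L$. The set $V=\{\mu:D_\mu\ne\emptyset\}$ is finite, and*

$$\mathcal{SC}(\Phi_n)=4R+2L\sum_{\mu\in V,\ |\mu|<n}|D_\mu\cap B_0|.$$

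*For all large $n$, this equals $4M-2L|V|$. If $S\ge2$, the capacity is strictly smaller than for $S=1$ at every depth $n\ge1$.*

*Proof.* We show by induction that, for $\mu\in V$ of length $h$,

$$D_\mu=\{S^{h+1}j:|j|<r_\mu\}\quad\text{with}\quad S^{h+1}(r_\mu-1)\le S(R-1).$$

This holds for $\mu=\emptyset$ with $r_\emptyset=R$. Assume it for $\mu$. Since $S(R-1)\le Lm<M/2-m$, each set $A_\nu=D_\mu\cap B_\nu$, $\nu\in[\ell]$, consists of positive elements of the progression only. It is itself a progression with step $S^{h+1}$ and diameter at most $R-1$. By (2.3), the claim follows for $\mu\nu$ with $r_{\mu\nu}=|A_\nu|$.

Moreover, $D_\mu$ is the disjoint union of $D_\mu\cap B_0$ and the sets $A_\nu$ and $-A_\nu$. Hence $r_{\mu\nu}<r_\mu$, and $V$ is finite.

Start with the $2R-1$ variables $F_{\emptyset,k}$, $k\in D_\emptyset$. Traverse $V$ by increasing length. At the node $\mu\nu$, replace the $2r_{\mu\nu}$ polynomials $F_{\mu,a}$, $a\in\pm A_\nu$, by the $2r_{\mu\nu}-1$ nonzero polynomials $F_{\mu\nu,k}$. By (2.2) and Lemma 2.2, the family remains algebraically independent. At the end it consists of all $F_{\mu,k}$ with $k\in D_\mu\cap B_0$. Each of the $|V|-1$ replacements removes one element, so $2R-|V|$ remain. Lemma 2.3 gives both formulas.

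For $S=1$ we have $V=\{\emptyset,(1)\}$, and the capacity is $4M-4L$ for $n\ge2$. Let $S\ge2$. At depth one, $|D_\emptyset\cap B_0|=2\lfloor m/S\rfloor+1<R$. For larger depths it suffices to show $|V|\ge3$. This is clear if $D_\emptyset$ meets two of the bands $B_1,\dots,B_\ell$. Otherwise, all its elements exceeding $m$ lie in one band $B_\nu$. The smallest is at most $m+S$ and the largest is $2mS$, so they differ by at least $3m-2\ge m$. Then $D_\nu\not\subset B_0$, and $V$ contains a path of length two. ∎

### 3.3 The aliasing case

In this subsection and the next, $L$ and $S$ are fixed with $2S\ge L+2$. Thus $S\ge\ell+1\ge K-\ell$. We will produce far more independent outputs than there are input variables, so algebraic independence is no longer available. We instead distinguish paths by the jumps that band edges create in the coefficients of $F_{\mu,k}$.

Let $I_\nu=\big(\frac{\nu-1/2}{K},\frac{\nu+1/2}{K}\big)$ and $\tilde I_\nu=I_\nu+\mathbb Z$, so that $k\in B_\nu$ if and only if $k/M\in\tilde I_\nu$. We call the points of $(\frac12+\mathbb Z)/K$ *edges*.

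Consider the complete binary tree of height $h$, with its leaves at level $0$. A *labelling* $x$ assigns a real number to each leaf. Let $s_v$ be the sum of the labels below the node $v$.

**Definition 3.2.** Let $\mu\in[\ell]^h$ and $t\ge1$. A labelling is *$(\mu,t)$-admissible* if every node $v$ at a level $i<h$ satisfies $S^{t+i}s_v\in\tilde I_{\mu_{i+1}}$ if it is a left child, and $S^{t+i}s_v\in-\tilde I_{\mu_{i+1}}$ if it is a right child.

Unrolling (2.2) gives

$$F_{\mu,k}=\sum_y\prod_uz_{y_u},\tag{3.1}$$

where the sum is over all integer labellings with $|y_u|<R$ such that $y/M$ is $(\mu,1)$-admissible and $S^{h+1}\sum_uy_u\equiv k$.

We also need a continuous version of (2.3). Put $\beta=(\ell+\frac12)/K<S/K$, and define open symmetric subsets of $\mathbb R$ by

$$\Omega_\emptyset=(-\beta,\beta),\qquad\Omega_{\mu\nu}=S\big((\Omega_\mu\cap\tilde I_\nu)-(\Omega_\mu\cap\tilde I_\nu)\big).$$

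Since $I_\nu\subset(0,\beta)$ for $\nu\in[\ell]$, induction gives $\Omega_\mu\supset(-S/K,S/K)$ for $\mu\ne\emptyset$. Induction also gives, for every $t\ge1$,

$$\Omega_\mu=\{S^{t+h}s_{\rm root}:x\text{ is $(\mu,t)$-admissible and all }|x_u|<\beta S^{-t}\}.\tag{3.2}$$

Aliasing creates copies of the central interval. We record them in

$$Q_\mu=\{j\in\mathbb Z:j+(-S/K,S/K)\subset\Omega_\mu\}.$$

The first lemma shows that, along at least half of all paths, these copies reach a density that does not depend on the depth.

**Lemma 3.3.** *There is an integer $t=t(L,S)\ge1$ such that, for all sufficiently large $h$, at least half of all $\mu\in[\ell]^h$ satisfy*

$$S^t\mathbb Z\subset Q_\mu+S^{h+t}\mathbb Z.\tag{3.3}$$

*Proof.* See Appendix B.1. ∎

The second lemma provides linear functionals that separate the paths. Let $\mu^-$ denote $\mu$ without its last entry.

**Lemma 3.4.** *Let $h\ge2$, $\mu\in[\ell]^h$, and let $C$ be a compact subset of $(-1)^hS^{-h}\big(Q_{\mu^-}+(0,1/K)\big)$. For all sufficiently large $R$ and every integer $y$ with $y/M\in C$, there is a linear functional $\Delta$ on the polynomials in $z$ with the following properties. For $k\equiv S^{h+1}y$ and $\mu'\in[\ell]^h$,*

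1. *$\Delta(F_{\mu,k})>0$;*
2. *$\Delta(F_{\mu',k})=0$ unless $\mu_i'\in\{\mu_i-1,\mu_i\}$ for all $i$.*

*Proof.* See Appendix B.2. ∎

We can now state our main result.

**Theorem 3.5 (Optimal growth).** *Let $2S\ge L+2$. There is $c=c(L,S)>0$ such that, for every depth $n\ge1$ and every odd $R\ge R_0(L,S,n)$ coprime to $S$,*

$$cMN_n\le\mathcal{SC}(\Phi_n)\le3MN_n.$$

*Proof.* The upper bound is Proposition 2.1. Take $t$ from Lemma 3.3, and choose $h_0\ge t+2$ such that the lemma applies to all lengths at least $h_0-1$. Fix $h\ge h_0$. Call $\mu\in[\ell]^h$ *good* if $\mu^-$ satisfies (3.3). At least half of all $\mu$ are good.

For good $\mu$, the set $Q_{\mu^-}$ contains a set $Q'$ of $S^{h-t}$ integers that are pairwise incongruent modulo $S^h$. Put

$$C_\mu=(-1)^hS^{-h}\Big(Q'+\Big[\frac1{8KS},\frac3{8KS}\Big]\Big).$$

This is a union of $S^{h-t}$ intervals of length $1/(4KS^{h+1})$ that are disjoint modulo $1$, and $S^{h+1}C_\mu\subset\tilde I_0$. For large $R$, the integers $y$ with $y/M\in C_\mu$ thus represent at least $R/(8S^{t+1})$ residues modulo $M$. As $\gcd(S,R)=1$, multiplication by $S^{h+1}$ on $\mathbb Z_M$ is at most $K$-to-one. Hence

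$$Y_\mu=\{S^{h+1}y\bmod M:y\in\mathbb Z,\ y/M\in C_\mu\}\subset B_0$$

has at least $R/(8KS^{t+1})$ elements.

Fix $k\in B_0$ and consider the good $\mu$ with $k\in Y_\mu$. For large $R$, Lemma 3.4 provides a functional $\Delta_\mu$ for each of them. In the lexicographic order, the matrix $(\Delta_\mu(F_{\mu',k}))$ is triangular with nonzero diagonal. These polynomials are therefore linearly independent. Different $k$ share no monomials, so

$$d_h\ge\sum_{\mu\text{ good}}|Y_\mu|\ge\frac{\ell^hR}{16KS^{t+1}}.$$

Insert this into Lemma 2.3 for $h_0\le h<n$. After decreasing $c$, the term $4R=4M/K$ accounts for the terms of $N_n$ with $h<h_0$. ∎

**Remark 3.6.** The theorem includes critical subsampling, $S=L+1$, for which $\gcd(M,S)=L+1$. Some arithmetic hypothesis on $R$ is needed. Indeed, if $M$ divides $S^j$, all feature maps in layer $j$ are constant signals, and all later ones vanish.

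### 3.4 Fixed signal length

In Theorem 3.5, the required length depends on the depth. We next show that a single lower bound on the length serves for all depths, with a linear rate.

**Theorem 3.7.** *Let $2S\ge L+2$. There are $c>0$ and $R_1$, depending only on $L$ and $S$, such that $\mathcal{SC}(\Phi_n)\ge cMn$ for all $n\ge1$ and all odd $R\ge R_1$ coprime to $S$.*

*Proof.* Fix $t$ and a path $\mu$ of length $h\ge1$ satisfying (3.3). Let

$$Y=\{y\in K\mathbb Z:|y|/M\le\beta S^{-t}\}.$$

Since $\beta/S<1/K$, we have $S^tY\subset D_\emptyset$ modulo $M$. We claim that, for large $R$, the inclusion $S^tY\subset D_{\mu'}$ implies $S^tY\subset D_{\mu'\mu}$ for every path $\mu'$.

Consider the compact set $C=\{\theta\in[0,1]:S^h\theta\in\mathbb Z+S^{-t}[-\beta,\beta]\}$. By (3.3), $S^{t+h}C\subset\Omega_\mu+S^{t+h}\mathbb Z$. By (3.2), each $\theta\in C$ is then congruent modulo $1$ to the root sum of a $(\mu,t)$-admissible labelling with all $|x_u|<\beta S^{-t}$. These are open conditions on $x$.

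Cover $C$ by finitely many neighborhoods, round all labels but one, and adjust the last label. This shows that, for $R\ge R_1$, every $\theta\in C\cap R^{-1}\mathbb Z$ has such a labelling with all $x_u\in R^{-1}\mathbb Z$. Then $Mx_u\in Y$, and $h$ applications of (2.3) give $S^{t+h}M\theta\in D_{\mu'\mu}$.

Given $y\in Y$, coprimality yields $\theta\in[0,1]\cap R^{-1}\mathbb Z$ with $S^h\theta\equiv y/M$ modulo $1$. This $\theta$ lies in $C$, so $S^ty\in D_{\mu'\mu}$. The claim follows.

Hence $S^tY$ lies in the spectrum of every repetition $\mu\mu\cdots\mu$. At least $R/(KS^t)-1$ of its elements lie in $B_0$. After enlarging $R_1$, we obtain $d_{jh}\ge R/(2KS^t)$ for all $j\ge0$. Lemma 2.3 completes the proof. ∎

Theorems 3.1 and 3.7 yield a dichotomy. For $2S\ne L+1$ and large $R$ coprime to $S$, *the capacity is unbounded in depth if and only if the subsampling aliases.*

### 3.5 Typical subsampling factors

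The constant $R_1$ above comes from a compactness argument. For a typical $S$, the required bandwidth can be determined up to a factor $1+o(1)$ in its logarithm.

**Theorem 3.8 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$. Let $R\to\infty$ through the primes, let $L=L(R)$ satisfy $2\le L<R-1$, and draw $S$ uniformly from $[M]$. The following hold with probability tending to one.*

1. *If $\log_2L\ge(1+\varepsilon)\sqrt{2\log_2R}$, all feature maps beyond layer $\lceil\sqrt{2\log_2R}\,\rceil$ vanish identically. In particular, the capacity is bounded in depth.*
2. *If $\log_2L\le(1-\varepsilon)\sqrt{2\log_2R}$, no feature map vanishes identically, and $\mathcal{SC}(\Phi_n)\ge2Ln$ for all $n$.*

*Proof.* See Appendix C. ∎

## 4 Insights for Scattering Network Design

For the Weyl–Heisenberg frame, the design rules of [2] can be refined as follows.

(a) Alias-free subsampling lowers the capacity, in agreement with [2]. The loss is determined by the number of additional nonzero feature maps it creates.

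(b) A polynomial nonlinearity need not limit the capacity. With aliasing and long signals, the squared modulus attains the order $MN_n$, which no radial nonlinearity exceeds.

(c) The decisive quantity is $S$ relative to the number of channels. A common factor of $S$ and $L+1$ does not prevent optimal growth.

Three limitations should be kept in mind. We have not treated the borderline value $2S=L+1$, which occurs only for odd $L$. At fixed $M$ we prove linear growth in depth, and we do not know whether the exponential bound of Theorem 3.5 holds uniformly in $n$. Finally, the separation capacity ignores the size of the features, so our results make no claim about margins or stability.

## Appendix A Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_M=\mathbb Z/M\mathbb Z$. Congruences between frequencies are modulo $M$. The length of a path is $|\mu|$, and $\mu\nu$ denotes concatenation. For sets, $A\pm B=\{a\pm b:a\in A,\ b\in B\}$ and $SA=\{Sa:a\in A\}$. The distance from $x\in\mathbb R$ to $\mathbb Z$ is $\|x\|$.

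## Appendix B Proofs for Subsection 3.3

### B.1 Proof of Lemma 3.3

Let $Q_\mu^+=\{j\in\mathbb Z:j+(0,\beta)\subset\Omega_\mu\}$, which contains $Q_\mu$. For $j\in Q_\mu^+$ and $\nu\in[\ell]$, we have $j+I_\nu\subset\Omega_\mu$. As $I_\nu-I_\nu=(-1/K,1/K)$,

$$Q_{\mu\nu}\supset S(Q_\mu^+-Q_\mu^+).\tag{B.1}$$

Aliasing enters through the band $\nu=\ell$. Since $K-\ell\le S$, for $j\in Q_\mu$ the set $\Omega_\mu\cap\tilde I_\ell$ also contains $j-1+(\ell/K,\beta)$. Moreover, $(\ell/K,\beta)-I_\ell\supset(0,1/K)$. Together with (B.1), this gives

$$Q_{\mu\ell}^+\supset S(Q_\mu-Q_\mu+\{0,-1\}).$$

Applying (B.1) once more, we obtain

$$Q_{\mu\nu\nu'}\supset S^2(Q_\mu-Q_\mu-Q_\mu+Q_\mu+E_\nu),\tag{B.2}$$

where $E_\ell=\{-1,0,1\}$ and $E_\nu=\{0\}$ for $\nu\neq\ell$.

Write $h=e+2p$ with $e\in\{1,2\}$. Split the last $2p$ entries of $\mu$ into $p$ consecutive pairs, numbered $u=1,\dots,p$ from the end. Call $u$ *active* if the first entry of its pair is $\ell$. After the first $e$ entries, the set $Q$ contains $0$. Iterating (B.2) yields

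$$Q_\mu\supset\sum_{u\text{ active}}S^{2u}\{-4^{u-1},\dots,4^{u-1}\}.\tag{B.3}$$

Set $\gamma=1/\log_2S\in(0,1]$. If $u\le u'\le u+\gamma(u-1)$, then $S^{2(u'-u)}\le4^{u-1}$, and therefore

$$S^{2u}\mathbb Z\subset S^{2u}\{-4^{u-1},\dots,4^{u-1}\}+S^{2u'}\mathbb Z.\tag{B.4}$$

Let $W_u=\{u'\in\mathbb Z:u<u'\le u+\gamma(u-1)/2\}$. Choose $u_0$ such that $W_u\ne\emptyset$ for $u\ge u_0$ and

$$\sum_{u\ge u_0}(1-1/\ell)^{|W_u|}\le\tfrac12.$$

Put $t=4u_0$ and assume $p\ge2u_0$. For uniformly random $\mu$, the pairs are active independently with probability $1/\ell$. Hence, for at least half of all $\mu$, every $W_u\subset[p]$ with $u\ge u_0$ contains an active index.

For such $\mu$, choose active indices $u_{i+1}\in W_{u_i}$, starting from $i=0$, until the first $r$ with $W_{u_r}\not\subset[p]$. Then $u_1\le2u_0$ and $u_r+\gamma(u_r-1)/2>p$. In particular, $u_r>2p/3$. For large $p$ it follows that

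$$u_{r+1}:=u_r+\lfloor\gamma(u_r-1)\rfloor>p+\gamma(u_r-1)/2-1\ge p+1+t/2.$$

Apply (B.4) successively to $u_1,\dots,u_{r+1}$ and use (B.3). This gives $S^{2u_1}\mathbb Z\subset Q_\mu+S^{2u_{r+1}}\mathbb Z$. Since $2u_1\le t$ and $2u_{r+1}\ge h+t$, (3.3) follows. ∎

### B.2 Proof of Lemma 3.4

*Step 1: A labelling with one branch on the edges.* Fix $\theta\in C$. Let $v_h$ be the root. For $0\le i<h$, let $v_i$ be the left child of $v_{i+1}$ if $i$ is even, and the right child if $i$ is odd. Let $T_i$ be the set of leaves below $v_i$, and write $s(T)$ for the sum of the labels in a set $T$ of leaves. We prescribe $s(T_i)=w_i$, where

$$w_i=(-1)^i\,\frac{\mu_{i+1}-1/2}{KS^{i+1}}\quad(0\le i<h),\qquad w_h=\theta.\tag{B.5}$$

Thus $S^{i+1}w_i$ is an edge for $i<h$. The sibling of $v_i$ must have sum $w_{i+1}-w_i$. For $i\le h-2$,

$$(-1)^{i+1}S^{i+1}(w_{i+1}-w_i)=\frac{\mu_{i+1}-1/2}{K}+\frac{\mu_{i+2}-1/2}{KS}\in I_{\mu_{i+1}}\subset\Omega_{(\mu_1,\dots,\mu_i)}.$$

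For $i=h-1$, the assumption on $C$ gives

$$(-1)^hS^h(w_h-w_{h-1})\in Q_{\mu^-}+I_{\mu_h}\subset\Omega_{\mu^-}\cap\tilde I_{\mu_h}.$$

So each sibling satisfies its admissibility condition. By (3.2) with $t=1$ and the symmetry of the sets $\Omega$, its subtree can be labelled admissibly. We obtain a labelling $x$ that satisfies (B.5), has all $|x_u|<1/K$, and meets the $(\mu,1)$-admissibility condition at every node other than $v_0,\dots,v_h$.

*Step 2: Avoiding all other edges.* On the affine space defined by (B.5), the function $s(T)$ is constant only if $T$ is a union of some of the sets $T_0,T_1\setminus T_0,\dots,T_h\setminus T_{h-1}$. These sets have sizes $1,1,2,\dots,2^{h-1}$. Such a union with $2^i$ elements, $i<h$, is either $T_i$ or $T_{i+1}\setminus T_i$. In the second case, $S^{i+1}s(T)$ is not an edge, by Step 1.

Likewise, a difference of two labels is constant only for the two leaves in $T_1$. It is then nonzero, because $Sx_u$ is an edge for exactly one of them. After a small perturbation within the affine space, we may therefore assume:

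- the labels are pairwise distinct;
- for every $i<h$ and every $T\ne T_i$ with $|T|=2^i$, the number $S^{i+1}s(T)$ is not an edge.

Choose a ball $\mathcal N\subset\mathbb R^{2^h}$ around $x$ on which these two properties and the bounds $|x_u|<1/K$ persist. On $\mathcal N$, each of the numbers $S^{i+1}s(T)$ just considered stays between the same two consecutive edges.

*Step 3: Integer labellings.* Pick a leaf $p_0\in T_0$ and leaves $p_i\in T_i\setminus T_{i-1}$, $1\le i\le h$. Since $R$ is odd, $Mw_i$ is not an integer for $i<h$. For $\epsilon=(\epsilon_0,\dots,\epsilon_{h-1})\in\{0,1\}^h$, define an integer labelling $y^\epsilon$ as follows. Each leaf $u\notin\{p_0,\dots,p_h\}$ receives $\lfloor Mx_u\rfloor$. The remaining labels are chosen successively so that $s(T_h)=y$ and, for $i<h$, the sum $s(T_i)$ is $Mw_i$ rounded toward zero if $\epsilon_i=0$ and away from zero if $\epsilon_i=1$.

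If $y/M$ is close enough to $\theta$ and $R$ is large, then $y^\epsilon/M\in\mathcal N$ for all $\epsilon$, and

$$S^{i+1}s(T_i)/M\in(-1)^iI_{\mu_{i+1}-1+\epsilon_i},\qquad 0\le i<h.\tag{B.6}$$

Finitely many neighborhoods of points $\theta$ cover $C$. Hence one lower bound on $R$ serves for all $y$ with $y/M\in C$.

*Step 4: The functional.* Define

$$\Delta(F)=\sum_{\epsilon\in\{0,1\}^h}(-1)^{h-\sum_i\epsilon_i}\Big(\text{coefficient of }\prod_uz_{y_u^\epsilon}\text{ in }F\Big).$$

The labels of $y^\epsilon$ are distinct. By (3.1), the coefficient in $F_{\mu',k}$ is therefore the number of permutations $\pi$ of the leaves that make $y^\epsilon/M$ a $(\mu',1)$-admissible labelling.

Fix $\pi$. The indicator of admissibility is a product over the non-root nodes. The factor at a node of level $i$ depends on $s(T)$, where $T$ is the set of $2^i$ leaves that $\pi$ places below that node. By Step 2, this factor is independent of $\epsilon$ unless $T=T_i$. In that case it depends only on $\epsilon_i$.

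The contribution of $\pi$ to $\Delta(F_{\mu',k})$ thus vanishes unless all of $T_0,\dots,T_{h-1}$ occur in this way. If they do, (B.6) shows that the contribution is $0$ or

$$\prod_{i=1}^{h}\Big(\mathbf 1\{\mu_i\equiv\tau_i\mu_i'\ (\mathrm{mod}\ K)\}-\mathbf 1\{\mu_i-1\equiv\tau_i\mu_i'\ (\mathrm{mod}\ K)\}\Big),$$

with signs $\tau_i\in\{\pm1\}$ depending on $\pi$. For $a,b\in\{0,\dots,\ell\}$, the congruence $a\equiv\pm b\pmod K$ forces $a=b$. This proves the second assertion.

For $\mu'=\mu$, every factor is $0$ or $1$, so all contributions are nonnegative. The identity permutation contributes $1$, by Step 1. This proves the first assertion. ∎

## Appendix C Proof of Theorem 3.8

Both parts compare the sets $D_\mu$ with Bohr sets, a standard tool of additive combinatorics [9]. Logarithms are to base $2$.

### C.1 Extinction

Let $J=\lceil\sqrt{2\log R}\,\rceil$. Induction on (2.3) shows that every element of $D_\mu$, $|\mu|=h$, equals $S^{h+1}y$ for some $y$ with $\|S^jy/M\|<2^{h-j}/K$ for $0\le j\le h$. For $h=J-1$, this reads

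$$\|S^jy/M\|<2^{J-1-j}/K,\qquad0\le j<J.\tag{C.1}$$

If $R$ divides $y$, the inequality for $j=J-1$ forces $S^{J-1}y\equiv0$. It therefore suffices to show that, with probability tending to one, (C.1) has no solution with $R\nmid y$. Then $D_\mu\subset\{0\}$ in layer $J$, and all later layers vanish.

Consider the integer polynomials $p(X)=\sum_{j<J}p_jX^j$ with $0\le p_j\le K2^{j+1-J}J^{-3}$. Since $\log K\ge(1+\varepsilon)(J-1)$ and $\log R\le J^2/2$, their number is at least

$$K^J2^{-J(J-1)/2}J^{-3J}\ge KR$$

for large $R$. Condition on $S\bmod K$. As $K<R$ and $R$ is prime, $S\bmod R$ remains uniform. By pigeonholing, there is a set $\mathcal P$ of at least $R$ of these polynomials, depending only on $S\bmod K$, on which $p(S)\bmod K$ is constant.

Let $\kappa(S)$ be the probability that $p(S)\equiv p'(S)\pmod R$ for independent uniform $p,p'\in\mathcal P$. Distinct members of $\mathcal P$ are distinct modulo $R$ and agree at no more than $J-1$ points. Hence $\mathbb E\,\kappa(S)\le J/R$.

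Suppose that (C.1) has a solution with $R\nmid y$. Then $\|p(S)y/M\|\le J^{-2}$ for all $p\in\mathcal P$. The numbers $p(S)y$ also lie in one class modulo $K$, so they take at most $2R/J^2+1$ values modulo $M$. As $y$ is invertible modulo $R$, the same bound holds for the number of values of $p(S)\bmod R$. Thus $\kappa(S)\ge(2R/J^2+1)^{-1}$. By Markov's inequality, this has probability at most $2/J+J/R\to0$. ∎

### C.2 Survival

Fix $\eta\in(0,\frac12)$ with $\log(2-2\eta)>(1-\varepsilon)^2$. Put $\delta_j=(2-2\eta)^j/(2K)$, and now let $J$ be the least integer with $\delta_J\ge\frac12$. Then $J=O(\sqrt{\log R})$. Let $G=R^{-1}\mathbb Z/\mathbb Z$. With probability $1-1/R$, the factor $S$ has an inverse $\sigma$ modulo $R$, which is uniform on the nonzero residues.

We first show that, with probability tending to one,

$$\text{for every $\xi\in\mathbb R^J$ there is $a\in G$ with }\|\sigma^ja-\xi_j\|<\eta\delta_j\text{ for }0\le j<J.\tag{C.2}$$

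Set $H_j=\lceil J/(\eta\delta_j)\rceil$. The number of integer polynomials $\sum_{j<J}p_jX^j$ with $|p_j|\le H_j+1$ has logarithm

$$\sum_{j<J}\log\frac1{\delta_j}+O(J\log(J+1))=\frac{(\log K)^2}{2\log(2-2\eta)}+o(\log R)\le(1-c)\log R$$

for some $c>0$ and all large $R$. In particular, each nonzero one is nonzero modulo $R$, and so has fewer than $J$ roots. With probability tending to one, none of the nonzero ones vanishes at $\sigma$.

On this event, consider a trigonometric polynomial on $(\mathbb R/\mathbb Z)^J$ of degree at most $H_j+1$ in the $j$th variable. Its average over the points $(\sigma^ja-\xi_j)_j$, $a\in G$, equals its integral.

Let $\varphi_j$ be the Fejér–Korovkin kernel of degree $H_j$, that is, $\big|\sum_{r=0}^{H_j}\sin\frac{(r+1)\pi}{H_j+2}\,e^{2\pi irx}\big|^2$ normalized to have integral one. Its first Fourier coefficient is $\cos\frac{\pi}{H_j+2}$, so $\int_0^1\varphi_j(x)\sin^2(\pi x)\,dx\le\pi^2/(4H_j^2)$. Hence

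$$\Big(1-\sum_{j<J}\frac{\sin^2(\pi x_j)}{(2\eta\delta_j)^2}\Big)\prod_{j<J}\varphi_j(x_j)$$

has integral at least $1-\pi^2/(16J)>0$. It is therefore positive at one of the points above. Since $|\sin\pi x|\ge2\|x\|$, this proves (C.2).

Now let

$$\mathcal B=\{\theta\in G:\|\sigma^j\theta\|\le\delta_j\text{ for }1\le j\le J\},$$

where the condition for $j=J$ is vacuous. We claim that $M\mathcal B\subset D_\mu$ for every $\mu$. This holds for $\mu=\emptyset$, because $\delta_1<1/K$.

Assume it for $\mu$, and take $\nu\in[\ell]$ and $\theta\in\mathcal B$. For $0\le j<J$, let $\omega_j\in[-\frac12,\frac12]$ represent $\sigma^{j+1}\theta$. Then $|\omega_j|/2\le(1-\eta)\delta_j$. Apply (C.2) with $\xi_0=\nu/K+\omega_0/2$ and $\xi_j=\omega_j/2$ for $j\ge1$. The resulting point $a$ and the point $b=a-\sigma\theta$ both lie in $\mathcal B$. Both are also at distance less than $\delta_0=1/(2K)$ from $\nu/K$. Thus $Ma,Mb\in D_\mu\cap B_\nu$, and (2.3) gives $M\theta=S(Ma-Mb)\in D_{\mu\nu}$.

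In particular, $0\in D_\mu$ for all $\mu$. No feature map vanishes identically, and $d_h\ge1$ for all $h$. Lemma 2.3 completes the proof. ∎
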